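# Should Beta Testers Be Strangers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A startup seeds a product that goes viral if it is good and dies out if it is bad. It gains from adoption in the first case and loses in the second. Gao (2025) finds that it should use logarithmically many seeds. I ask whether those seeds should be socially close to one another. On a random regular network of fixed degree, when bad adoption is costly enough to rule out a mass launch, the answer changes at an exact threshold: the dual of the good product's transmission probability. If the bad product transmits at or below this rate, random seeding is optimal up to a bounded loss. Above it, optimal seeding beats random seeding by a constant factor, and almost all seeds belong to large cohorts whose members are near one another but rarely adjacent. In the limiting problem on the tree, every optimum is then a single cohort. The same threshold is exact for a bound on the risk of a failed launch that covers all networks of a given maximum degree.

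## 1 Introduction

Some products recruit their first users by lottery, as games do when they raffle beta keys. Others, such as Gmail and Clubhouse, grew through chains of invitations. The first method produces testers who are strangers, and the second produces testers who are a few handshakes apart. The usual case for the second is that people need several adopting friends before they adopt. If one friend is enough, nearby seeds seem wasteful, since they reach the same people. Can uncertainty about the product, by itself, be a reason to keep seeds close together?

I study this question using the objective of Gao (2025): expected adoption when the product is good, minus a multiple of expected adoption when it is bad. All agents have the same number of acquaintances, so no type of agent is better to seed than another. The designer can see who is acquainted with whom.

Placing two seeds near each other has two effects. If the product is bad, their cascades overlap and fewer people are disappointed. If it is good, their failures are correlated and the launch is more likely to miss the giant component. The first effect decays with distance at the bad product's transmission probability $p_B$. The second decays at the *dual* probability $\hat p$, the rate at which a good product appears to spread in cascades that die out.

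This comparison settles the problem for seed sets of every shape. On a random regular network, with bad adoption sufficiently costly, strangers are optimal up to a bounded loss when $p_B\le\hat p$. When $p_B>\hat p$, the optimal seeds gather into cohorts whose average size grows without bound. In short, a startup should concentrate its launch exactly when a bad product travels farther than an unlucky good one.

**Related Literature.** The starting point is Gao (2025), where the designer chooses how many seeds of each type to use and concentrates on one type because types differ. Seeds are drawn at random within types, so their relative position is not a choice. His dual kernel serves to count adopters outside the giant component. Here it determines the shape of the launch. Sadler (2025) also studies seeding by type. Karmakar (2026) computes the overlap between pairs of seeds in block models, by a path count like the first one in Lemma 2, but overlap is a cost in his setting.

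Known arguments for clustered seeding rely on reinforcement between neighbors (Centola and Macy, 2007; Iyer and Adamic, 2019; Beaman et al., 2021). There is none in the independent cascade model used here (Kempe, Kleinberg, and Tardos, 2003). Abebe, Adamic, and Kleinberg (2018) penalize reaching unreceptive agents, with no hidden state governing transmission. Akbarpour, Malladi, and Saberi (2023) show that a few extra random seeds can replace network data when the goal is reach. Theorem 1 identifies, for random regular networks, when such data has bounded value under quality uncertainty and when its value grows like $\log n$.

Several tools are borrowed. Branching process duality is classical (Athreya and Ney, 1972). Comparing percolation parameters by relative entropy is due to Dewan and Muirhead (2021). Hutchcroft (2022) uses it to bound the cluster tail of one vertex in a transitive graph by the mean cluster size at a smaller parameter. I apply it to arbitrary sets at the dual parameter and combine it with a set version of the differential inequality of Aizenman and Newman (1984). The resulting Theorem 2 is a lower bound on disconnection probabilities with the best exponent. Recent work bounds such probabilities from above (Diskin et al., 2026; Li, 2026). The passage to finite networks uses sprinkling as in Alon, Benjamini, and Stacey (2004) and the covering argument of Benjamini and Schramm (1996).

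## 2 Model

Agents are joined by the ties of an undirected network $H$, which the designer observes. Fix an integer $D\ge3$ and probabilities
$$0<p_B<\frac1{D-1}<p_G<1. \tag{1}$$
The designer picks a seed set $S$ without knowing the state $X\in\{G,B\}$. Each tie is then *open* independently with probability $p_X$. The adopters $K(S)$ are the agents joined to $S$ by open paths. Write $\sigma_p(S)=\mathbb E_p|K(S)|$ and $A^X(S)=\sigma_{p_X}(S)$. The designer maximizes
$$A^G(S)-\lambda A^B(S).$$
Gao's Erdős–Rényi model corresponds to a complete network with $p_X=\kappa^X/n$.

The benchmark quantities come from the infinite $D$-regular tree $T$. For $p<1/(D-1)$, the mean size of a component of $T$ is
$$\chi(p)=\frac{1+p}{1-(D-1)p}.$$
Let $u\in(0,1)$ solve $u=1-p_G+p_Gu^{D-1}$. This is the probability that a good product dies out along a given branch, so one seed goes viral with probability $y=1-u^D$. The dual probability is
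$$\hat p=p_Gu^{D-2},\qquad\text{so that}\qquad 1-\hat p=\frac{1-p_G}{u}.$$
We have $(D-1)\hat p<1$, because this is the slope of a strictly convex map at its smaller fixed point. For $D=3$, simply $\hat p=1-p_G$. Following Gao, write $C^B=\chi(p_B)$ and $C^G=\chi(\hat p)$. Assume
$$\lambda>(1-y)\max\{1,\;C^G/C^B\}. \tag{2}$$
This says that seeding everyone is worse than reaching only the giant component, and that the net marginal cost of a seed in Gao's calculation is positive.

In any network, define
$$\operatorname{cost}(S)=\lambda\sigma_{p_B}(S)-(1-y)\sigma_{\hat p}(S).$$
For finite nonempty $S\subset T$, let $F(S)$ be the good-state probability that $K(S)$ is finite. Call $\operatorname{ins}(S)=-\log F(S)$ the *insurance* that $S$ provides. One seed has cost $c=\lambda C^B-(1-y)C^G$ and insurance $a=-\log(1-y)$. The price of insurance from strangers, and the best price from any pattern of seeds, are
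$$\rho_0=\frac ca,\qquad \rho^*=\inf_{S\subset T}\frac{\operatorname{cost}(S)}{\operatorname{ins}(S)}.$$

In a network of $n$ agents, call an open component *small* if it has at most $M=\log^3n$ agents, and *large* otherwise. Let $\Gamma$ be the expected number of agents in large components in the good state. Since $\Gamma$ does not depend on $S$, the designer minimizes the *loss*
$$L(S)=\Gamma-A^G(S)+\lambda A^B(S).$$
Let $L^*$ be its minimum. Let $L^{\rm blind}$ be the least expected loss from $k$ uniformly chosen seeds, with $k$ chosen optimally.

Finally, link two seeds if their distance is at most $R$. The resulting connected classes are the *$R$-cohorts* of $S$. Let $N_R(S)$ be their number, and let $\operatorname{adj}(S)$ count the pairs of adjacent seeds.

## 3 Optimal Seeding

The sign of $p_B-\hat p$ decides whether seeds should be scattered or gathered.

**Theorem 1.** *Fix $D,p_B,p_G,\lambda$ satisfying (1) and (2). Let $H$ be a uniformly random $D$-regular network on $n$ agents, and let $S^*$ be any optimal seed set. Then $|S^*|=\Theta(\log n)$ with high probability, and $L^{\rm blind}=\rho_0\log n+O_P(1)$. Moreover:*

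1. *If $p_B\le\hat p$, then $L^*=\rho_0\log n+O_P(1)$. For each fixed $R$, only $O_P(1)$ seeds have another seed within distance $R$.*
2. *If $p_B>\hat p$, then $0<\rho^*<\rho_0$ and $L^*=(\rho^*+o_P(1))\log n$. There is a constant $R$ with $N_R(S^*)=o_P(\log n)$, and yet $\operatorname{adj}(S^*)=o_P(\log n)$.*

Here $O_P$, $o_P$ and "with high probability" refer to the draw of $H$. The threshold does not depend on $\lambda$.

The force behind the first point is not special to random networks. In the limit of large separation, $k$ seeds on the tree create $kC^B$ bad adopters, and they all fail in the good state with probability $(1-y)^k$. Below the threshold, no network and no placement improves on this tradeoff by more than a constant factor in the failure probability.

**Theorem 2.** *Assume (1). The following statement is true if and only if $p_B\le\hat p$. In every network with degrees at most $D$, finite or infinite and with parallel ties allowed, every finite seed set $S$ and real $k\ge1$ with $A^B(S)\le kC^B$ satisfy*
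$$\mathbb P_{p_G}\big(|K(S)|\le k(k+1)C^G\big)\ \ge\ \tfrac14(1-y)^{k+1}.$$

Lemma 5 below shows that the loss takes the form $ynF(S)+\operatorname{cost}(S)$ in large networks. For strangers, this is the branching process expression that Gao optimizes. On the tree, it gives an exact form of the second point.

**Theorem 3.** *Assume (1), (2) and $p_B>\hat p$. There is a constant $R$ such that, for every $n\ge1$, the function $\Lambda_n(S)=ynF(S)+\operatorname{cost}(S)$ attains its minimum over finite nonempty $S\subset T$, and every minimizer is a single $R$-cohort.*

We first compare transmission probabilities on an arbitrary network. We then treat the tree, which yields Theorems 2 and 3, and finally pass to random networks. Russo's formula and Harris's inequality are used as in Grimmett (1999).

### Comparing transmission probabilities

Consider any network with degrees at most $D$. Component sizes are stochastically dominated by those on $T$. Hence there are $C,\beta>0$ such that, for every agent $x$,
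$$\mathbb P_p(|K(x)|\ge k)\le Ce^{-2\beta k}\qquad\text{for }p\in\{p_B,\hat p\}. \tag{3}$$

The *outcome* of $S$ is the set $K(S)$ together with the states of all ties touching it. In a finite outcome, let $V=|K(S)|$. Let $m_1$ and $m_0$ count the open and closed ties touching $K(S)$, and let $I$ count the closed ties with both ends in $K(S)$. Summing degrees gives
$$2m_1+m_0+I\le DV,$$
with equality in a $D$-regular network. The outcome has probability $p^{m_1}(1-p)^{m_0}$, so
$$\frac{\mathbb P_{p_G}(\text{outcome})}{\mathbb P_{\hat p}(\text{outcome})}=u^{\xi},\qquad \xi=m_0-(D-2)m_1. \tag{4}$$
In a $D$-regular network, $\xi=D(V-m_1)-I$.

**Lemma 1.** *Let $S$ be a finite set in a network with degrees at most $D$.*

*(a) The ratio $\sigma_p(S)/\chi(p)$ is nonincreasing on $0<p<1/(D-1)$.*

*(b) Let $\mathcal E$ be a set of finite outcomes, let $\alpha=\mathbb P_{\hat p}(\mathcal E)>0$, and let $h$ be binary entropy in natural units. Then*
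$$-\alpha\log\mathbb P_{p_G}(\mathcal E)\le\frac a{C^G}\Big(\sigma_{\hat p}(S)-\frac{\mathbb E_{\hat p}I}D\Big)+h(\alpha).$$

*Proof.* For $p<1/(D-1)$, let $t_p=\mathbb E_p[m_0+m_1]$. Whether a tie touches $K(S)$ does not depend on the state of that tie. Thus $\mathbb E_pm_1=pt_p$ and $\mathbb E_pm_0=(1-p)t_p$, and the degree count gives
$$(1+p)t_p+\mathbb E_pI\le D\sigma_p(S). \tag{5}$$

(a) By monotone convergence we may assume the network is finite. By Russo's formula, $(1-p)\,d\sigma_p/dp$ is the expected sum, over closed ties, of the increase in $V$ from opening that tie. Only a tie with exactly one end in $K(S)$ contributes. It contributes the size of the component of its other end in the network with $K(S)$ deleted.

Given the outcome, the ties of that network are still independent, and the other end has at most $D-1$ of them. The mean contribution is therefore at most $1/(1-(D-1)p)$. By (5),
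$$\frac{d\sigma_p}{dp}\le\frac{t_p}{1-(D-1)p}\le\frac{D\sigma_p}{(1+p)(1-(D-1)p)}=\sigma_p\,\frac{\chi'(p)}{\chi(p)}.$$

(b) By (4) and (5), the relative entropy of the outcome's law under $\hat p$ with respect to its law under $p_G$ is
$$\frac aD\,\mathbb E_{\hat p}\xi=\frac aD\big(1-(D-1)\hat p\big)t_{\hat p}\le\frac a{C^G}\Big(\sigma_{\hat p}(S)-\frac{\mathbb E_{\hat p}I}D\Big).$$
Relative entropy cannot increase when we record only whether $\mathcal E$ occurs. It is therefore at least $-\alpha\log\mathbb P_{p_G}(\mathcal E)-h(\alpha)$. ∎

Part (a) and the monotonicity of $\sigma_p$ give $\sigma_{\hat p}\le\max\{1,C^G/C^B\}\,\sigma_{p_B}$. So under (2) there is $c_0>0$ with
$$\operatorname{cost}(S)\ge c_0|S|. \tag{6}$$
Part (a) also gives
$$\operatorname{cost}(S)\ge c\,\sigma_{\hat p}(S)/C^G\qquad\text{if }p_B\le\hat p. \tag{7}$$
On $T$, combining (7) with part (b) at $\alpha=1$ shows that $\rho^*=\rho_0$ when $p_B\le\hat p$. For all parameters satisfying (1) and (2), Harris's inequality gives $\operatorname{ins}(S)\le a|S|$, so $\rho^*\ge c_0/a>0$.

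### The tree

Say that finite sets $S_1,S_2\subset T$ are *joined at distance* $d\ge0$ if there are $s_i\in S_i$ at distance $d$ such that every path from $S_1$ to $S_2$ contains the path from $s_1$ to $s_2$. Any two finite nonempty sets can be moved into this position by automorphisms, for any $d$. To do so, take $s_i$ to be a leaf of the subtree spanned by $S_i$, and point the rest of each set away from the other.

Define
$$w_d(p)=p^d\Big(1+d\,\frac{1-p}{1+p}\Big),\qquad W_d=\lambda C^Bw_d(p_B)-(1-y)C^Gw_d(\hat p),$$
$$J_d=\log\Big(1+\hat p^{\,d}(u^{-D}-1)+d\,\hat p^{\,d-1}(1-\hat p)(u^{-1}-1)\Big).$$
The effect of joining two sets does not depend on the sets.

**Lemma 2.** *If $S_1,S_2$ are joined at distance $d$ and $S=S_1\cup S_2$, then for $p<1/(D-1)$,*
$$\sigma_p(S)=\sigma_p(S_1)+\sigma_p(S_2)-\chi(p)w_d(p).$$
*Moreover,*
$$\operatorname{cost}(S)=\operatorname{cost}(S_1)+\operatorname{cost}(S_2)-W_d,\qquad \operatorname{ins}(S)=\operatorname{ins}(S_1)+\operatorname{ins}(S_2)-J_d.$$

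*Proof.* The set $K(S_1)\cap K(S_2)$ equals $K(s_1)$ if the path from $s_1$ to $s_2$ is open, and is empty otherwise. Its mean size is
$$p^d\Big(d+1+\big(D(d+1)-2d\big)\frac p{1-(D-1)p}\Big)=\chi(p)w_d(p).$$
This proves the first two identities.

For the third, note that dying out factors over the $D$ branches at any seed, and a branch containing no other seed contributes $u$. If $d=0$, each branch at $s_1=s_2$ contains other seeds from at most one of the two sets. Hence $F(S_1)F(S_2)=u^DF(S)$, as required.

If $d\ge1$, divide the ties into three parts: the branches at $s_1$ pointing away from $s_2$, the branches at $s_2$ pointing away from $s_1$, and the rest. Correspondingly $F(S)=f_1f_2f$, where $F(S_i)=uf_i$ and $f$ depends only on $d$. So it suffices to compute $F(S)/(F(S_1)F(S_2))$ for $S_i=\{s_i\}$.

In that case (4) gives $F(S)=\mathbb E_{\hat p}u^\xi$. We have $\xi=D$ if the connecting path is open, $\xi=2D-1$ if exactly one of its ties is closed, and $\xi=2D$ otherwise. Dividing by $u^{2D}$ gives $e^{J_d}$. ∎

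If $p_B>\hat p$, then as $d\to\infty$,
$$W_d\sim\lambda C^Bw_d(p_B)\asymp d\,p_B^d,\qquad J_d=O(d\,\hat p^{\,d})=o(W_d). \tag{8}$$
At long range, proximity saves far more in cost than it gives up in insurance.

*Proof of Theorem 2.* Suppose $p_B\le\hat p$. Lemma 1(a) gives $\sigma_{\hat p}(S)\le kC^G$. By Markov's inequality, the event $\mathcal E=\{V\le k(k+1)C^G\}$ has $\alpha\ge k/(k+1)$. Lemma 1(b) then gives
$$-\log\mathbb P_{p_G}(\mathcal E)\le(1+1/k)(ak+\log2)\le a(k+1)+\log4.$$

Suppose $p_B>\hat p$, and choose $d\ge1$ with $aw_d(p_B)>J_d$. Place $j$ seeds along a line in $T$, spaced $d$ apart, and put $k=A^B(S)/C^B\ge1$. By Lemma 2,
$$\operatorname{ins}(S)-ak=(j-1)\big(aw_d(p_B)-J_d\big)\to\infty.$$
For large $j$, even the probability that $K(S)$ is finite is below $\frac14(1-y)^{k+1}$. ∎

Next, distinct cohorts barely help one another. Let $\varepsilon_R=\lambda\,\mathbb E_{p_B}\big[|K(x)|;\,|K(x)|>R/2\big]$ on $T$. By (3), $\varepsilon_R\to0$.

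**Lemma 3.** *If $S\subset T$ is finite, $R\ge1$ is an integer and $N_R(S)\ge2$, then $S$ has a partition into nonempty sets $S_1,S_2$ with*
$$\operatorname{cost}(S)\ge\operatorname{cost}(S_1)+\operatorname{cost}(S_2)-\varepsilon_R,\qquad \operatorname{ins}(S)\le\operatorname{ins}(S_1)+\operatorname{ins}(S_2).$$

*Proof.* Take a closest pair $s,s'$ of seeds in different cohorts, at distance $d>R$. Let $x$ be the agent on their path at distance $\lfloor d/2\rfloor\ge R/2$ from $s$. No seed is closer to $x$ than this. Such a seed would be at distance less than $d$ from both $s$ and $s'$, and it cannot share a cohort with both.

Partition $S$ by deleting the tie at $x$ that leads toward $s'$. Every path from $S_1$ to $S_2$ passes through $x$. So if $K(S_1)\cap K(S_2)$ is nonempty, it equals $K(x)$ and $|K(x)|>R/2$. Together with the subadditivity of $\sigma_{\hat p}$, this gives the first inequality. The second is Harris's inequality. ∎

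*Proof of Theorem 3.* Let $\Lambda^*=\inf\Lambda_n$, and suppose $\Lambda_n(S)\le\Lambda^*+1$. Joining one more seed at a distance tending to infinity shows that
$$\Lambda^*\le\Lambda_n(S)-y\cdot ynF(S)+c.$$
Hence $ynF(S)\le(c+1)/y$. By (8), we can fix $d\ge1$ and $\eta\in(0,1)$ with
$$W_d-\frac{c+1}y\big(e^{J_d}-1\big)\ge2\eta.$$
Fix $R$ with $\varepsilon_R\le\eta$. None of these choices depends on $n$.

If $N_R(S)\ge2$, split $S$ by Lemma 3 and join the two parts at distance $d$. The new set $S'$ satisfies
$$\Lambda_n(S')\le ynF(S)e^{J_d}+\operatorname{cost}(S)+\varepsilon_R-W_d\le\Lambda_n(S)-\eta.$$
So every set with $\Lambda_n(S)<\Lambda^*+\eta$ is a single $R$-cohort. For fixed $n$, these sets have bounded size by (6). There are then finitely many up to automorphism, and the minimum is attained. ∎

For finite networks we need a version that tolerates errors. Define the *excess cost* $\Phi(S)=\operatorname{cost}(S)-\rho^*\operatorname{ins}(S)\ge0$.

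**Lemma 4.** *Assume (2) and $p_B>\hat p$. Then $\rho^*<\rho_0$, and there are $R$ and $\eta>0$ such that every finite nonempty $S\subset T$ satisfies*
$$\Phi(S)\ge\eta\max\{N_R(S),\operatorname{adj}(S)\}.$$

*Proof.* A pair at distance $d$ has price $(2c-W_d)/(2a-J_d)$, which is below $c/a$ for large $d$ by (8). Thus $\rho^*<\rho_0$, and a single seed has excess cost $\phi=c-\rho^*a>0$.

Join $S$ to a copy of itself at distance $0$. Since $W_0=c$ and $J_0=a$, this gives $\inf\Phi\le2\Phi(S)-\phi$. Taking the infimum over $S$ shows that $\Phi(S)\ge\phi$ for every $S$.

Choose $R$ with $\varepsilon_R\le\phi/2$. The partition in Lemma 3 satisfies $\Phi(S)\ge\Phi(S_1)+\Phi(S_2)-\varepsilon_R$ and $N_R(S)\le N_R(S_1)+N_R(S_2)$. Induction on $|S|$, using $\Phi\ge\phi$ for a single cohort, gives
$$\Phi(S)\ge\varepsilon_R+(\phi-\varepsilon_R)N_R(S).$$

If two seeds are adjacent, deleting their tie splits $S$ into two sets joined at distance $1$. Direct substitution gives $J_1=2a/D$ and $\chi(p)w_1(p)=\frac2D(\chi(p)-1)$. Hence $W_1=\frac2D(c-\lambda+1-y)\le2c/D$, and so $\Phi(S)\ge\Phi(S_1)+\Phi(S_2)-2\phi/D$. Since $\operatorname{adj}(S)=\operatorname{adj}(S_1)+\operatorname{adj}(S_2)+1$, induction gives
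$$\Phi(S)\ge\phi+(1-2/D)\,\phi\operatorname{adj}(S).$$
Take $\eta=\phi/3$. ∎

For a sense of magnitudes, let $D=3$, $p_G=0.9$, $p_B=0.45$ and $\lambda=1$. Then $u=1/9$ and $\hat p=0.1$, and strangers supply insurance at price $\rho_0\approx2.20$. Seeding every third person along a long chain of acquaintances brings the price down to $(c-W_3)/(a-J_3)\approx1.97$. Even this simple pattern cuts the loss by about ten percent.

### Random networks

Now let $H$ be as in Theorem 1. We use three standard facts.

- **(H1)** For each $\epsilon>0$ there is $\delta>0$ such that, with high probability, every set of $k\le\delta n$ agents spans at most $(1+\epsilon)k$ ties (Hoory, Linial, and Wigderson, 2006, Section 4.6).
- **(H2)** For some $\gamma>0$, with high probability every set of $k\le n/2$ agents has at least $\gamma k$ ties to its complement (Bollobás, 1988).
- **(H3)** The expected number of cycles of length $j$ is $O((D-1)^j)$, uniformly in $j$. This is the first moment count in the configuration model (Bollobás, 1980).

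Let $r=\lfloor\frac1{10}\log_{D-1}n\rfloor$, and call an agent *typical* if its ball of radius $r$ induces a tree. An atypical agent is within distance $r$ of a cycle of length at most $2r+1$. By (H3), the expected number of such agents is $O(r(D-1)^{3r})$, so with high probability there are at most $\sqrt n$.

Call a probability *negligible* if it is $O(n^{-k})$ for every fixed $k$. Let $F_H(S)$ be the good-state probability that every seed lies in a small component.

**Lemma 5.** *There are $\tau>0$ and $\Delta=O_P(1)$ such that the following hold with high probability over $H$. In the good state, outside an event of negligible probability, small components contain $(1-y+O(n^{-\tau}))n$ agents. Uniformly over all seed sets,*
$$L(S)=(y+o(1))\,nF_H(S)+\operatorname{cost}(S)+O(1+\Delta). \tag{9}$$

*Proof.* **Components of intermediate size.** Fix $\zeta\in(0,1)$ with $(D-1)\hat p^{1-\zeta}<1$, and apply (H1) with $\epsilon=\beta\zeta/a$. The component of a single agent spans $m_1+I$ ties, and $m_1\ge V-1$. Thus $D(V-m_1-I)\le\xi\le D$, and
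$$1-y\le u^\xi\le e^{\beta\zeta V}\qquad\text{if }V\le\delta n. \tag{10}$$
The left inequality is an equality if the component spans no cycle. By (3), (4) and (10),
$$\mathbb P_{p_G}(|K(x)|=k)\le Ce^{-\beta k}\qquad\text{for }k\le\delta n. \tag{11}$$
On $T$, this holds for every finite $k$. In particular, outside a negligible event, every large component of $H$ has more than $\delta n$ agents.

**The number of agents in small components.** For typical $x$, the event $|K(x)|\le r$ has the same probability as on $T$. By (11), the expected number of agents in small components is $(1-y+O(n^{-\tau}))n$ for some $\tau\in(0,1/3)$. Changing one tie changes this number by at most $2M$. By the bounded differences inequality, a deviation of $n^{2/3}$ has negligible probability.

**Uniqueness of the large component.** Choose a supercritical $p'<p_G$ whose survival probability on $T$ exceeds $y-\delta/2$. The previous two paragraphs apply at $p'$, with some $\delta'$ in place of $\delta$. So at $p'$ there are at most $1/\delta'$ large components, covering at least $(y-\delta/2-o(1))n$ agents.

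By (H2) and Menger's theorem, any two of them are linked by $\gamma\delta'n$ paths of $H$ with no tie in common. At least half of these paths have length at most $D/(\gamma\delta')$. Raising $p'$ to $p_G$ by opening extra ties independently therefore merges all these components, except with exponentially small probability. At $p_G$, large components cover only $(y+o(1))n$ agents, which leaves no room for a second one of size $\delta n$.

Consequently, the expected number of agents who lie in large components and do not adopt is $(y+o(1))nF_H(S)+o(1)$.

**Adopters in small components.** Let $\Delta$ be the good-state expected number of agents in small components that span a cycle of $H$. Apply (4) and (10) to the event that $K(x)$ is small and meets $S$, and sum over $x$. The expected number of adopters in small components then lies between
$$(1-y)\sigma_{\hat p}(S)-o(1)\qquad\text{and}\qquad(1-y)\sigma_{\hat p}(S)+\Delta.$$
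This proves (9), and it remains to bound $\Delta$.

A component that spans a cycle also spans one with at most one closed tie, obtained by adding a tie to an open spanning tree. Fix a cycle of length $j$ and an agent $x$ on it, and let $V=|K(x)|$. By (4), (10), Hölder's inequality and (3), this cycle contributes at most
$$\mathbb E_{\hat p}\big[Ve^{\beta\zeta V};\text{ at most one of its ties is closed}\big]=O\big((j\hat p^{\,j-1})^{1-\zeta}\big).$$
By (H3) and the choice of $\zeta$, the sum over all cycles has bounded mean. ∎

We also need that cost is local. In any network,
$$\sigma_p(S)=\sum_{s\in S}\mathbb E_p\frac{|K(s)|}{|K(s)\cap S|}. \tag{12}$$
By (3), each seed contributes $O(1)$ to the cost through this formula. If two seeds, possibly in different networks, have isomorphic balls of radius $\ell$ with seeds in the same positions, their contributions differ by $O(e^{-\beta\ell})$. Finally, for fixed $\rho>0$ and every real $z$,
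$$\tfrac y2\,ne^{-z}+\rho z\ge\rho\log n-O(1). \tag{13}$$

*Proof of Theorem 1.* **Blind seeding.** Take $k\le\log^2n$ uniform seeds. With probability $1-O(k^2/\sqrt n)$ they are typical and more than $r$ apart, so their expected cost is $ck+o(1)$ by (12). By Lemma 5, the expectation of $F_H$ is $(1+o(1))(1-y)^k$ plus a negligible term. The expected loss is therefore
$$(y+o(1))\,n(1-y)^k+ck+O_P(1).$$
Larger $k$ are ruled out by (6) and (9). The choice $k=\lceil(\log n)/a\rceil$ and the bound (13) give $L^{\rm blind}=\rho_0\log n+O_P(1)$.

Since $L^*\le L^{\rm blind}$, (6) and (9) show that $|S^*|$ and $nF_H(S^*)$ are both $O(\log n)$ with high probability. As $F_H(S)\ge(1-p_G)^{D|S|}$, we get $|S^*|=\Theta(\log n)$.

**The first point.** Suppose $p_B\le\hat p$. Apply Lemma 1(b) to the event that every seed lies in a small component. Here $1-\alpha$ is negligible by (3), and the right side of the lemma is $O(n)$. With (7), this gives
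$$\operatorname{cost}(S)\ge-\rho_0\log F_H(S)+\frac c{DC^G}\,\mathbb E_{\hat p}I-o(1)$$
uniformly in $S$. By (9) and (13),
$$L(S)\ge\rho_0\log n+\frac c{DC^G}\,\mathbb E_{\hat p}I-O_P(1).$$
Hence $L^*=\rho_0\log n+O_P(1)$, and $\mathbb E_{\hat p}I=O_P(1)$ at $S^*$.

Suppose a seed has another within distance $R$, and take a shortest path between them. With probability at least $(1-\hat p)\hat p^{R-1}$, its first tie is closed and the others are open, so the first tie is counted by $I$. Each tie arises in this way from at most two seeds. The number of such seeds is therefore $O_P(1)$.

**The second point, upper bound.** Suppose $p_B>\hat p$, and fix a finite nonempty $S_0\subset T$. For each typical $x$, identify its ball of radius $r$ with a ball of $T$ around a fixed root, and let $S_x$ be the resulting copy of $S_0$. For atypical $x$, let $S_x$ be empty.

Count the agents $x$ for which all of $S_x$ lies in small components in the good state. By (11), the mean count is $(F(S_0)+o(1))n$. One tie changes the count by $O(M)$, so it equals $(F(S_0)+o(1))n$ outside a negligible event.

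Fix $\epsilon>0$, and seed the union of the sets $S_x$ over $k=\lceil(1+\epsilon)\log n/\operatorname{ins}(S_0)\rceil$ independent uniform agents $x$. The expectation of $F_H$ is at most $(F(S_0)+o(1))^k$ plus a negligible term, which is $o(1/n)$. By (12), the expected cost is $k\operatorname{cost}(S_0)+o(1)$. Applying (9) and optimizing over $\epsilon$ and $S_0$ gives
$$L^*\le(\rho^*+o_P(1))\log n. \tag{14}$$

**The second point, lower bound.** We move $S^*$ to the tree. Fix $\ell\ge1$, and let $\mathcal N$ be the subnetwork induced by the agents within distance $\ell$ of $S^*$. It has $O(\log n)$ agents. Choose a spanning tree in each of its components, and call the remaining ties *extra*.

There are $o_P(\log n)$ extra ties. Indeed, fix $\epsilon\in(0,1)$. By (H1), a component of $\mathcal N$ with $v$ agents has at most $\epsilon v+1$ extra ties, which is at most $2\epsilon v$ if $v\ge1/\epsilon$. A smaller component with an extra tie contains a cycle shorter than $1/\epsilon$, and by (H3) there are $O_P(1)$ such cycles. So the total is at most $2\epsilon|\mathcal N|+O_P(1)$.

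Let $\pi:T\to H$ be a covering map, meaning that it sends the neighbors of each vertex bijectively to the neighbors of its image. Lift each spanning tree to $T$, and let $\tilde S$ be the resulting lift of $S^*$. We compare the two seed sets in three respects.

*Cost.* All but $o_P(\log n)$ seeds have no endpoint of an extra tie within distance $\ell$. The $\ell$-ball of such a seed lifts isomorphically onto a ball of $T$. No other point of $\tilde S$ lies in that ball, because $\pi$ does not increase distances. By (12),
$$\operatorname{cost}(S^*)\ge\operatorname{cost}(\tilde S)-O(e^{-\beta\ell}\log n)-o_P(\log n),$$
where the constant in the $O$ term does not depend on $\ell$.

*Failure probability.* Explore $K(S^*)$ by repeatedly testing an untested tie from a reached agent to an unreached one. Give each reached agent a lift, starting with $\tilde S$. To test a tie, read the state of the tie of $T$ above it at the reached agent's lift. If that tie is open, its other end becomes the lift of the new agent.

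Different tests read different ties of $T$, so the exploration has the correct law. It couples the two cascades so that $|K(S^*)|\le|K(\tilde S)|$. If $M<|K(\tilde S)|<\infty$, some seed has a finite component of size at least $M/|\tilde S|=\Omega(\log^2n)$, which is negligible by (11). Hence $F_H(S^*)\ge F(\tilde S)$ up to a negligible term.

*Shape.* Since $\pi$ does not increase distances, $N_R(S^*)\le N_R(\tilde S)$. A tie between two seeds lifts to a tie between their lifts unless it is extra, so $\operatorname{adj}(S^*)\le\operatorname{adj}(\tilde S)+o_P(\log n)$.

Insert these comparisons into (9), and write $\operatorname{cost}(\tilde S)=\rho^*\operatorname{ins}(\tilde S)+\Phi(\tilde S)$. By (13) and Lemma 4,
$$L^*\ge\rho^*\log n+\eta\max\{N_R(S^*),\operatorname{adj}(S^*)\}-O(e^{-\beta\ell}\log n)-o_P(\log n).$$
Since $\ell$ is arbitrary, comparison with (14) proves the second point. ∎

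## 4 Discussion

In this model, a concentrated launch needs neither a superior type of user nor reinforcement between friends. It also looks different from the launch that reinforcement suggests. The optimal testers come from the same social neighborhoods, but almost none of them know each other directly. Because $\hat p$ falls as $p_G$ rises, a product that is more contagious in either state is more likely to call for cohorts.

The designer does not need a map of the network to obtain the gain. The upper bound (14) uses copies of a fixed pattern around random agents, and each copy can be found through a bounded number of requests for referrals. Such a policy can come arbitrarily close to the price $\rho^*$.

Gao suggests that clustering in real networks is a further reason to centralize a launch. Theorem 2 limits this argument when there is no reinforcement, since it covers clustered networks too. It also extends to inhomogeneous random networks with arbitrarily fine types. Suppose finitely many agents are linked independently with probabilities $1-\exp(-\kappa^X\omega_{xx'})$, where the weights $\omega$ are symmetric and nonnegative with row sums at most one. Replace each weight by $\lfloor D\omega_{xx'}\rfloor$ parallel ties, set $p_X=\kappa^X/D$, and let $D\to\infty$. If $\kappa^G>1$ and $0<\kappa^B<(1-y)\kappa^G$, the inequality of Theorem 2 passes to the limit with Gao's Erdős–Rényi values of $y$, $C^B$ and $C^G$. In that range, no such division of society into campuses improves the exponential tradeoff between bad adopters and failed launches.

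Several questions remain. I have no closed form for $\rho^*$ above the threshold, and the saving from simple chains vanishes as $D$ grows with $Dp_B$ and $Dp_G$ fixed. The single-cohort conclusion is proved only on the tree, while on the random network I show that the average cohort size diverges. With unequal degrees, the dual probability differs from tie to tie, and it would be interesting to know whether the best cohorts then mix types.
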